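\documentclass[twoside]{article}
\usepackage{a4,times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Ex}{\mathcal E}

\title{Power functions as hedging strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Summary}\\
A strictly positive martingale price process is a likelihood process, and every European call comes with a Neyman Pearson test. In the Black-Scholes model the conditional power of this test hedges the call. We determine all one-asset models in which this is true for all strikes of one maturity. The condition is that the continuous quadratic variation of the returns and the unordered list of their jumps are known at time zero. For a trivial initial $\sigma$-field, the non-degenerate log-likelihood ratios which occur are exactly those with a P\'olya frequency density. For uncensored i.i.d.\ lifetimes the condition means proportional hazards. For local alternatives given by a bounded tangent with atomless distribution we compute the asymptotic strike-integrated mean square hedging error. Finally, consider convergent experiments with trivial initial $\sigma$-fields whose limit is not totally informative. Their hedging errors vanish if and only if the hypotheses are mutually contiguous and the quadratic variation and jump sizes have a non-random limit.
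\par}

{\renewcommand{\thefootnote}{}
\footnotetext{AMS 2020 subject classification: Primary: 91G20, 62B15; Secondary: 60G44, 62N03\\
Key words and phrases: filtered experiment, Neyman Pearson test, delta hedging, P\'olya frequency function, proportional hazards, contiguity, local asymptotic Wiener}}

\section{Introduction}

Let $(X_t)_{t\in[0,T]}$ be the discounted price of one asset. We assume that $X$ is a c\`adl\`ag $Q$-martingale with $X_0=1$ and $X_T>0$, and that the filtration $(\F_t)$ satisfies the usual conditions. These data are called a \emph{model}. Expectations refer to $Q$. Following Janssen and Tietje (2013a,b) we regard $X$ as the likelihood process of the experiment $(Q,Q_1)$, where $dQ_1=X_T\,dQ$. The call with discounted strike $K>0$ corresponds to the Neyman Pearson test $\ind\{X_T>K\}$. Its price is
\begin{equation}\label{price}
C_t(K)=E\big((X_T-K)^+\,|\,\F_t\big)=X_t\beta_t(K)-K\alpha_t(K),
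\end{equation}
where
\[
\alpha_t(K)=Q(X_T>K\,|\,\F_t),\qquad \beta_t(K)=Q_1(X_T>K\,|\,\F_t)
\]
are the conditional level and the conditional power. The \emph{power strategy} starts with capital $C_0(K)$ and holds $\beta_{t-}(K)$ shares at time $t$. Its hedging error is
\begin{equation}\label{error}
D_t(K)=C_t(K)-C_0(K)-\int_0^t\beta_{s-}(K)\,dX_s .
\end{equation}

Janssen and Tietje (2013b, Theorem 2.3 and Remark 2.4) identify the delta of a call with a power, which agrees with $\beta_t(K)$ when $X_T/X_t$ is independent of $\F_t$. They note that it is the hedge in the Black-Scholes model but not in the Cox-Ross-Rubinstein model. In a separate section they construct price processes from hazard rates. We ask:
\begin{center}
\emph{For which filtered experiments is the power the hedge?}
\end{center}

The answer ties these two topics together. In Section 2 we show that $D(K)$ vanishes for all $K$ if and only if the continuous quadratic variation of the returns on $[0,T]$ and the unordered list of their jumps are $\F_0$-measurable. No restriction is placed on the times or the order of the jumps. Continuity, completeness and the Markov property are not assumed. For trivial $\F_0$ the terminal experiment is then the product of a Gaussian shift and at most countably many exponential scale experiments, and every such product with equivalent hypotheses occurs. By a theorem of Schoenberg this is a total positivity property of the log-likelihood ratio.

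Section 3 deals with i.i.d.\ lifetimes. Without censoring, or with type II censoring, the power is the hedge exactly for proportional hazards. Under local alternatives the error is governed by the hazard operator $R$, applied to the squared volatility. Section 4 contains the asymptotic form of the characterization, for trivial initial $\sigma$-fields and limit experiments which are not totally informative. There contiguity is a consequence of vanishing hedging errors.

Formula \eqref{price} is the change of num\'eraire formula of Geman, El Karoui and Rochet (1995). Since $\beta_t=(C_t-K\partial_K^+C_t)/X_t$, the power is the smile-implied delta of scale invariant models, see Bates (2005) and Alexander and Nogueira (2007), and also Jamshidian (2008). For continuous prices the sufficiency of our condition is due to Bick (1995), and its necessity is suggested by the log contract of Neuberger (1994). Atoyan (2018) characterizes strategies of a given functional form which work in whole classes of continuous models, whereas our converse concerns one arbitrary model. For prices with jumps, Mijatovi\'c and Urusov (2011) show that delta hedging fails in the complete exponential Poisson model, and Denkl et al.\ (2013) compute its error in L\'evy models. We have not found the characterization with jumps, its asymptotic form or the results on lifetimes in the literature.

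Several tools are borrowed. Hubalek, Kallsen and Krawczyk (2006) reduce hedging errors to those of the payoffs $x^z$. The use of the stochastic exponential with an imaginary parameter goes back to McLeish (1974). The coding of Schoenberg's parameters by a measure appears in Olshanski and Vershik (1996). That exponential variables arise from compensated jumps is familiar from the time change theorem of Meyer (1971).

\section{Exact hedging and the power of statistical tests}

We write $H\cdot Y$ for stochastic integrals, $Y^*=\sup_{t\le T}|Y_t|$, and $\Ex$ for the stochastic exponential. The return process is $N=X_-^{-1}\cdot X$. Thus $X=\Ex(N)$ and $\Delta N>-1$.

\begin{definition}
A \emph{spectrum} is a finite measure on $(-1,\infty)$ of the form
\[
\kappa=\sigma^2\delta_0+\sum_j a_j^2\,\delta_{a_j}
\]
with $\sigma\ge0$ and at most countably many $a_j\ne0$, repetitions allowed. The set $\Sp$ of all spectra carries the weak topology. The spectrum of a model at time $t$ is
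\[
\kappa_t=[N]^c_t\,\delta_0+\sum_{s\le t}(\Delta N_s)^2\,\delta_{\Delta N_s}.
\]
\end{definition}

The total mass of $\kappa_t$ is $[N]_t$. For $\kappa\in\Sp$ put
\[
\Psi_\kappa(z)=e^{\sigma^2z(1-z)/2}\prod_j(1+za_j)(1+a_j)^{-z},\qquad z\in\mathbb C.
\]
The factors are $1+O(a_j^2)$, locally uniformly in $z$. Hence $\Psi_\kappa$ is entire, and $\Psi_\kappa(0)=\Psi_\kappa(1)=1$. The Dol\'eans-Dade formula, applied to $zN$ and to $N$, gives
\begin{equation}\label{key}
\Ex(zN)_t=X_t^z\,\Psi_{\kappa_t}(z).
\end{equation}
For real $u$ it follows that
\begin{equation}\label{modulus}
|\Ex(iuN)_t|^2=|\Psi_{\kappa_t}(iu)|^2=e^{u^2[N]^c_t}\prod_{s\le t}\big(1+u^2(\Delta N_s)^2\big)\le e^{u^2[N]_t},
\end{equation}
and the left hand side is non-decreasing in $t$.

\begin{theorem}\label{exact}
For every model the following assertions are equivalent:
\begin{enumerate}
\item[(1)] $D_T(K)=0$ a.s.\ for all $K$ in a dense subset of $(0,\infty)$.
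\item[(2)] The process $D(K)$ vanishes for every $K>0$.
\item[(3)] The spectrum $\kappa_T$ is $\F_0$-measurable.
\end{enumerate}
In this case
\begin{equation}\label{condlaw}
E\big((X_T/X_t)^{iu}\,|\,\F_t\big)=1/\Psi_{\kappa_T-\kappa_t}(iu),\qquad u\in\mathbb R,\ t\le T.
\end{equation}
\end{theorem}

When these assertions hold we call the power strategy \emph{exact}. The proof rests on three lemmas. They are stated uniformly over all models, as needed in Section 4.

\begin{lemma}\label{top}
For $m\ge2$ let $\Sp_m$ consist of the spectra with mass at most $m$ and support in $[-1+1/m,m]$.\\
(a) Each $\Sp_m$ is compact, and each $\kappa\in\Sp$ has some $\Sp_m$ as a neighbourhood.\\
(b) For $0\le\operatorname{Re}z\le1$ the map $\kappa\mapsto\Psi_\kappa(z)$ is continuous on $\Sp$ and has no zero.\\
(c) The values $\Psi_\kappa(p)$, $p\in(0,1)\cap\mathbb Q$, determine $\kappa$.
\end{lemma}

\begin{proof}
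(a) A finite measure is a spectrum if and only if $a^{-2}\kappa(da)$ is a point measure on $\{a\ne0\}$. Vague limits of point measures are point measures, so $\Sp_m$ is compact. Given $\kappa$, choose $m$ larger than its mass and such that its support lies in $(-1+1/m,m)$. Spectra close to $\kappa$ have mass less than $1/4$ outside this interval. An atom of a spectrum there would have mass at least $1/4$, so there is none.

(b) We have $\Psi_\kappa(z)=\exp\int k_z\,d\kappa$ with the continuous function
\[
k_z(a)=a^{-2}\big(\log(1+za)-z\log(1+a)\big),\qquad k_z(0)=z(1-z)/2 .
\]
Now use (a).

(c) These values determine the entire function $\Psi_\kappa$. Its zeros, with multiplicities, are the numbers $-1/a_j$. Once they are known, $\sigma$ is determined.
\end{proof}

\begin{lemma}\label{ui}
$D(K)$ is a martingale, and $E\big((D_T(K)^-)^2\big)$ is bounded by a constant which depends only on $K$.
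\end{lemma}

\begin{proof}
Let $P_t=E((K-X_T)^+|\F_t)\in[0,K]$. Put $\tilde N=(K+X_-)^{-1}\cdot X$ and $H=(1-\beta_-(K))(K+X_-)$. By put-call parity,
\[
D(K)=P-P_0+H\cdot\tilde N .
\]
Since $(1-\beta_t(K))X_t=E(X_T\ind\{X_T\le K\}|\F_t)\le K$, we have $0\le H\le2K$.

The process $G=\log(1+X/K)$ is a non-negative supermartingale. Doob's inequality $Q(X^*>\lambda)\le1/\lambda$ bounds $\|G^*\|_2$ in terms of $K$ alone. By It\^o's formula $\tilde N=G-G_0+A$ with $A$ non-decreasing and $A_0=0$. The local martingale $\tilde N$ is thus bounded below, whence $EA_T\le G_0$ and $E\tilde N^*<\infty$. By Davis' inequality $H\cdot\tilde N$ is a martingale.

Let $G=M-B$ be the Doob-Meyer decomposition. The energy inequality gives $\|B_T\|_2\le2\|G^*\|_2$, see Dellacherie and Meyer (1982), Ch.~VI. Hence $\|M_T\|_2\le3\|G^*\|_2$ and $\|(H\cdot G)_T\|_2\le10K\|G^*\|_2$. As $H\cdot\tilde N\ge H\cdot G$, the bound follows.
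\end{proof}

Let $f:(0,\infty)\to\mathbb C$ be continuous and piecewise $C^1$, with left derivative $f'$. If
\[
\|f\|:=E\big(|f(X_T)|+X_T|f'(X_T)|\big)<\infty,
\]
define $D^f=D[f(X_T),X_Tf'(X_T)]$, where for integrable $\xi,\eta$
\begin{equation}\label{Dxi}
D[\xi,\eta]_t=E(\xi|\F_t)-E(\xi|\F_0)-\int_0^tE(\eta|\F_\cdot)_{s-}\,dN_s .
\end{equation}
For $f_K(x)=x\wedge K$ Bayes' formula gives $D^{f_K}=-D(K)$. The map $f\mapsto D^f$ is linear. If $\|f_k\|\to0$, then $(D^{f_k})^*\to0$ in probability, by Doob's inequality and the continuity of the stochastic integral. So the space $\{f:D^f=0\}$ is closed under $\|\cdot\|$.

\begin{lemma}\label{approx}
Let $\varepsilon>0$.\\
(a) Let $0<p<1$ and let a dense set of strikes be given. There is a finite linear combination $h$ of the corresponding $f_K$ with $\|x^p-h\|\le\varepsilon$ in every model.\\
(b) Let $\mu$ be a distribution on $(0,\infty)$ with $\mu(\{K\})=0$. There is a finite linear combination $h$ of functions $x^{iu}$, $u\in\mathbb R$, with
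$\int(|f_K-h|+x|f_K'-h'|)\,d\mu\le\varepsilon$. The integrand is bounded, and continuous except at $K$.
\end{lemma}

\begin{proof}
(a) Interpolate $x^p$ linearly at $0<K_1<\dots<K_m$, and keep $h$ constant beyond $K_m$. The function $|x^p-h|+x|px^{p-1}-h'|$ is at most $2K_1^p$ on $(0,K_1]$ and at most $2K_m^{p-1}x$ on $(K_m,\infty)$. In between it is uniformly small if the grid is fine. So it can be made smaller than $\varepsilon(1+x)/2$, and $EX_T=1$.

(b) Restrict $F(y)=e^y\wedge K$ to $[-L,L]$ and extend it by reflection to a $4L$-periodic function. Its Fej\'er means $F_k$ and their derivatives are bounded by $K$. They converge to $F$ and $F'$ on $(-L,L)\setminus\{\log K\}$. Take $h(x)=F_k(\log x)$, choosing first $L$ and then $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
(1)$\Rightarrow$(3). By Lemma \ref{ui} the processes $D(K)$ vanish for the given strikes. By Lemma \ref{approx}(a), $D^{x^p}=0$ for $0<p<1$. This says that $M_t=E(X_T^p|\F_t)$ solves $M=M_0+pM_-\cdot N$. Hence $M=M_0\Ex(pN)$, and \eqref{key} at $t=T$ yields
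\[
\Psi_{\kappa_T}(p)=1/E(X_T^p\,|\,\F_0).
\]
By Lemma \ref{top} the map $\kappa\mapsto(\Psi_\kappa(p))_{p\in(0,1)\cap\mathbb Q}$ is a continuous injection on a $\sigma$-compact space. Its inverse is therefore Borel measurable, and (3) follows.

(3)$\Rightarrow$(2). The process $W=\Ex(iuN)/\Psi_{\kappa_T}(iu)$ is adapted and solves $W=W_0+iuW_-\cdot N$. By \eqref{modulus} we have $|W|\le1$, so $W$ is a martingale. By \eqref{key} its terminal value is $X_T^{iu}$. This proves \eqref{condlaw} and $D^{x^{iu}}=0$. Lemma \ref{approx}(b) gives $D(K)=0$ whenever $Q(X_T=K)=0$. The remaining strikes are covered because $\|f_{K'}-f_K\|\to0$ as $K'\downarrow K$.

The implication (2)$\Rightarrow$(1) is trivial.
\end{proof}

Next we identify the terminal experiments. Let $Z$ be standard normal and $e_1,e_2,\dots$ standard exponential, all independent. The series
\begin{equation}\label{Y}
Y_\kappa=\sigma Z-\frac{\sigma^2}2+\sum_j\big(\log(1+a_j)-a_je_j\big)
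\end{equation}
converges in $L_2$, and $Ee^{iuY_\kappa}=1/\Psi_\kappa(iu)$. Writing $\mathrm{Exp}(\lambda)$ for the exponential law with hazard rate $\lambda$, we see that $Y_\kappa$ is the log-likelihood ratio of
\[
\mathsf E_\kappa=\Big(N(0,1)\otimes\bigotimes_j\mathrm{Exp}(1),\ \ N(\sigma,1)\otimes\bigotimes_j\mathrm{Exp}(1+a_j)\Big).
\]
The Hellinger affinities of the exponential factors are $2\sqrt{1+a_j}/(2+a_j)=1-O(a_j^2)$. By Kakutani's theorem the two measures are equivalent, so $Ee^{Y_\kappa}=1$.

A probability density $\Lambda$ on $\mathbb R$ is a \emph{P\'olya frequency density} if $\det(\Lambda(x_i-y_j))_{i,j\le k}\ge0$ for all $k$, all $x_1<\dots<x_k$ and all $y_1<\dots<y_k$. Schoenberg (1951) proved that the laws with such a density are exactly the non-degenerate laws of
\begin{equation}\label{schoenberg}
c+\sigma Z-\sum_ja_j(e_j-1),\qquad c,a_j\in\mathbb R,\quad\sigma\ge0,\quad\sum_ja_j^2<\infty .
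\end{equation}

\begin{corollary}\label{pf}
Let $\mu\ne\delta_1$ be a distribution on $(0,\infty)$ with mean one. The following assertions are equivalent:
\begin{enumerate}
\item[(1)] $\mu$ is the law of $X_T$ in some model with trivial $\F_0$ and exact power strategy.
\item[(2)] $\mu$ is the law of $e^{Y_\kappa}$ for some $\kappa\in\Sp$.
\item[(3)] The image of $\mu$ under the logarithm has a P\'olya frequency density.
\end{enumerate}
\end{corollary}

\begin{proof}
The exponential of \eqref{schoenberg} is integrable only if all $a_j>-1$, and then the mean fixes $c$. Thus (2) and (3) are equivalent. Formula \eqref{condlaw} at $t=0$ shows that (1) implies (2).

Assume (2) and, without loss of generality, $T=1$. Take a Brownian motion $B$ and uniform variables $U_j$ on $[0,1]$, all independent. The processes
\[
m^j_t=\ind\{U_j\le t\}+\log(1-t\wedge U_j)
\]
are independent martingales with $m^j_1=1-e_j$, where $e_j=-\log(1-U_j)$. In the filtration generated by $B$ and the $m^j$, the martingale $N=\sigma B+\sum_ja_jm^j$ has spectrum $\kappa$ at time $1$. Moreover $\Ex(N)_1=e^{Y_\kappa}$ with $Z=B_1$. Since $Ee^{Y_\kappa}=1$, the positive local martingale $\Ex(N)$ is a martingale, and Theorem \ref{exact} applies.
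\end{proof}

The jumps disappear if exactness is required for all maturities.

\begin{corollary}\label{all}
The power strategy is exact for every maturity $t\le T$ if and only if $X$ is continuous and the process $[N]$ is $\F_0$-measurable. Given $\F_0$, the process $\log X$ then has independent Gaussian increments.
\end{corollary}

\begin{proof}
If every $\kappa_t$ is $\F_0$-measurable, then the c\`adl\`ag process
$\int\operatorname{sign}d\kappa_t=\sum_{s\le t}\Delta N_s|\Delta N_s|$ is predictable. Hence $\Delta N$ is predictable. The jumps of a local martingale have predictable projection zero, so $\Delta N=0$. The rest follows from Theorem \ref{exact}.
\end{proof}

\begin{remark}[Standard models]
(a) For $dX_t=\sigma_tX_t\,dB_t$ the power strategy is exact if and only if $\int_0^T\sigma_t^2dt$ is $\F_0$-measurable. Completeness is not sufficient. The mixed normal model (3.26) of Janssen and Tietje (2013b) meets the condition, since its random scale is known at time zero.

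(b) If $X$ moves only at finitely many dates, then $X_T=\prod(1+\Delta N)$ is a function of $\kappa_T$. Exactness forces $X\equiv1$. So the failure in the Cox-Ross-Rubinstein model is shared by all non-constant discrete time models.
\end{remark}

\section{Hazard parameters and hedging errors}

Let $U_1,\dots,U_n$ be i.i.d.\ lifetimes. They are uniform on $[0,1]$ under $Q$ and have a density $q>0$ under $Q_1$. The filtration is generated by the indicators $\ind\{U_j\le t\}$. With $\bar F(t)=\int_t^1q$, the price process is
\begin{equation}\label{surv}
X_t=\prod_{j=1}^n\Big(q(U_j)\ind\{U_j\le t\}+\frac{\bar F(t)}{1-t}\ind\{U_j>t\}\Big).
\end{equation}
It has finite variation, and the jumps of its returns are $\Delta N_{U_j}=r(U_j)-1$. Here $r(t)=(1-t)q(t)/\bar F(t)$ is the ratio of the two hazard rates.

\medskip\noindent(I) Fixed alternatives.

\begin{theorem}\label{cox}
(a) Let $T=1$ and stop \eqref{surv} at the $k$-th failure, $1\le k\le n$. The power strategy is exact if and only if $r$ is a.e.\ constant, that is, the hazards are proportional.\\
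(b) For \eqref{surv} with a fixed horizon $T<1$, the power strategy is exact only if $r=1$ a.e.\ on $[0,T]$.
\end{theorem}

\begin{proof}
(a) For constant $r$ the spectrum is $k(r-1)^2\delta_{r-1}$. Conversely, suppose that $\kappa_1$ is non-random and put $\psi=(r-1)|r-1|$. Then $\int\operatorname{sign}d\kappa_1=\sum_{j\le k}\psi(U_{j:n})$ is a.s.\ constant. The first $k$ order statistics have a positive density on $\{0<t_1<\dots<t_k<1\}$. By symmetry $\sum_{j\le k}\psi(t_j)$ is a.e.\ constant on $[0,1]^k$. Hence $\psi$ and $r$ are a.e.\ constant.

(b) With positive probability there is no failure up to time $T$. A non-random $\kappa_T$ must therefore be zero.
\end{proof}

\begin{remark}[Censoring]
Part (a) is type II censoring, with $k=n$ the uncensored case, and part (b) is type I censoring. For constant $r\ne1$ the price in (a) has no Brownian part and yet the delta hedge is perfect. The exponential Poisson model of Mijatovi\'c and Urusov (2011) also has a single jump size. By Theorem \ref{exact}, the hedge fails there because the number of jumps is random.
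\end{remark}

\noindent(II) Local alternatives.

\medskip
We turn to the model (3.13) of Janssen and Tietje (2013b). It is \eqref{surv} with $T=1$ and $q=1+g/\sqrt n$, for a bounded tangent $g$ with $\int_0^1g=0$ and large $n$. The hazard operator of Ritov and Wellner (1988) and Efron and Johnstone (1990) is
\[
R(h)(t)=h(t)-\frac1{1-t}\int_t^1h(x)\,dx .
\]
We apply it also to functions which are not centered. The volatility of the limit model is $\gamma=R(g)$. Put $s(t)=\int_t^1\gamma^2(x)\,dx$. The hedging errors $D_{n,t}(K)$ are measured by
\[
\rho_n=\int_0^\infty E\big(D_{n,1}(K)^2\big)\,\frac{dK}{K^2}.
\]

\begin{theorem}\label{rate}
Let
\[
J=\frac1{8\sqrt\pi}\int_{\{s>0\}}\big(R(\gamma^2)(t)\big)^2\,\frac{e^{-s(t)/4}}{\sqrt{s(t)}}\,dt .
\]
(a) We have $J\le\liminf n\rho_n\le\limsup n\rho_n<\infty$. Moreover $J=0$ if and only if $|\gamma|$ is a.e.\ constant.\\
(b) If the distribution of $g(U_1)$ under $Q$ has no atoms, then $n\rho_n\to J$.
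\end{theorem}

See the appendix for the proof. The operator $R$ thus acts twice. It maps the tangent to the volatility, and it maps the squared volatility to the intensity of the hedging error.

\section{Beyond exact replication}

Consider now an arbitrary sequence of models $X_n$ on $[0,T]$ with experiments $(Q_n,Q_{1,n})$, hedging errors $D_n(K)$ and spectra $\kappa_{n,T}$. Weak convergence of the experiments means that
\begin{equation}\label{conv}
\mathcal L(X_{n,T}\,|\,Q_n)\to\mu\quad\text{weakly on }[0,\infty).
\end{equation}
This always holds along a subsequence. The case $\mu=\delta_0$ is the totally informative limit. By Le Cam's first lemma, $Q_n$ and $Q_{1,n}$ are mutually contiguous if and only if $\mu(\{0\})=0$ and $\int x\,d\mu=1$, see Le Cam and Yang (2000). Nothing is assumed about convergence of the filtrations or of the prices before maturity.

\begin{theorem}\label{limit}
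Suppose that the initial $\sigma$-fields are trivial and that \eqref{conv} holds with $\mu\ne\delta_0$. The following assertions are equivalent:
\begin{enumerate}
\item[(1)] $D_{n,T}(K)\to0$ in $Q_n$-probability for all $K$ in a dense subset of $(0,\infty)$.
\item[(2)] $E|D_{n,T}(K)|\to0$ for every $K>0$.
\item[(3)] $Q_n$ and $Q_{1,n}$ are mutually contiguous, and $\kappa_{n,T}\to\kappa$ in $Q_n$-probability for a non-random $\kappa\in\Sp$.
\end{enumerate}
In this case $\mu$ is the law of $e^{Y_\kappa}$, so the limit experiment is $\mathsf E_\kappa$.
\end{theorem}

We prove this in the appendix. By Lemma \ref{ui} and Doob's inequality, (2) implies $D_n(K)^*\to0$ in probability.

\begin{remark}[Contiguity]
(a) The theorem contains a dichotomy. Convergent experiments with trivial initial $\sigma$-fields which satisfy (1) are either mutually contiguous or have a totally informative limit. Black-Scholes models with volatility tending to infinity show that the second case occurs.

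(b) Contiguity cannot be omitted from (3). Take one period, with $X_{n,T}=n/2$ with probability $1/n$ and $X_{n,T}=n/(2n-2)$ otherwise. The spectra converge to $\frac14\delta_{-1/2}$. But $\mu=\delta_{1/2}$, and so (1) fails.
\end{remark}

\begin{corollary}\label{law}
Suppose that the initial $\sigma$-fields are trivial and that $X_n\to X$ in distribution in $D[0,T]$, where $X$ is continuous and strictly positive with $EX_T=1$. Then $E|D_{n,T}(K)|\to0$ for all $K$ if and only if $[\log X]_T$ is non-random.
\end{corollary}

\begin{proof}
The hypotheses are mutually contiguous. By Burkholder's inequality \eqref{burk} below, the variables $(H_n\cdot X_n)^*$ with predictable $|H_n|\le1$ form a tight family. Under this condition $X$ is a semimartingale and $(X_n,[X_n])\to(X,[X])$ in distribution, see Jacod and Shiryaev (2003), VI.6.22 and VI.6.26. Since $X$ is continuous and positive, $(\Delta N_n)^*\to0$ and $[N_n]_T=\int_0^TX_{n,t-}^{-2}\,d[X_n]_t\to[\log X]_T$ in distribution. Thus $\kappa_{n,T}\to[\log X]_T\,\delta_0$ in distribution, and Theorem \ref{limit} applies.
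\end{proof}

In particular, for trivial initial $\sigma$-fields, the local asymptotic Wiener property with a continuous variance function (Janssen and Tietje, 2013b, Definition 3.6) makes the hedging errors vanish. The corollary also covers Cox-Ross-Rubinstein approximations of the Black-Scholes model. For these, Remark 2.6 of the same paper notes that the powers converge to the limiting hedge. We now see that they replicate asymptotically within the approximating markets.

Finally, the terminal experiment alone can rule out approximate replication.

\begin{corollary}
Let $\mu\ne\delta_1$ be a distribution on $(0,\infty)$ with mean one which violates the conditions of Corollary \ref{pf}. Then there are $c>0$ and strikes $K_1,\dots,K_k$ such that $\max_{i\le k}E|D_T(K_i)|\ge c$ in every model with trivial $\F_0$ and $\mathcal L(X_T|Q)=\mu$.
\end{corollary}

\begin{proof}
Enumerate the positive rationals as $K_1,K_2,\dots$. If the claim were false, there would be such models with $\max_{i\le n}E|D_{n,T}(K_i)|<1/n$. This contradicts Theorem \ref{limit}.
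\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{rate}]
Put $\vartheta=n^{-1/2}$ and $\bar g(t)=(1-t)^{-1}\int_t^1g$. For $t<1$ let $U$ be uniform on $(t,1)$ and let $v(t)=\operatorname{Var}g(U)$. Differentiating $(1-t)v=\int_t^1g^2-(1-t)\bar g^2$ gives $-\gamma^2$ a.e. Hence
\[
s=(1-t)v,\qquad R(\gamma^2)=\gamma^2-v=-(1-t)v' .
\]
On $\{s=0\}$ both $\gamma$ and $v$ vanish a.e. So $J=0$ holds if and only if $v$ is constant, which means that $\gamma^2$ is a.e.\ constant. Also
\begin{equation}\label{dom}
\int_{\{s>0\}}\frac{\gamma^2+v}{\sqrt s}\,dt=2\sqrt{s(0)}+\int_0^1\sqrt{\frac{v}{1-t}}\,dt<\infty .
\end{equation}

\emph{Step 1: a formula for $\rho_n$.}
With $z=\frac12+iu$ define
\[
a=\frac{\vartheta\gamma(t)}{1+\vartheta\bar g(t)},\qquad
\eta=\frac{1+\vartheta g(U)}{1+\vartheta\bar g(t)},\qquad
\varphi=E\eta^z,
\]
\[
\ell=(1+a)^z-(1+za)\varphi,\qquad \chi=1-\bar F(t)+\bar F(t)|\varphi|^2 .
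\]
The conditional expectation given $\F_t$ of a bounded function of the lifetimes is obtained by averaging the surviving coordinates over $(t,1)$. This version is continuous between failures. Its left limit at a failure is obtained by averaging the failing coordinate as well. All martingales of a point process filtration are purely discontinuous (Jacod and Shiryaev, 2003, III.4.37). Therefore
\[
E\,D_{n,1}(K)^2=E\sum_{j=1}^n\big(\Delta D_{n,U_j}(K)\big)^2 .
\]

Consider a failure at time $t$ which leaves $y$ survivors. Then $\Delta N_t=a$. Let $\eta_0,\dots,\eta_y$ be independent copies of $\eta$, with expectation $E'$, and put
\[
\xi^-=X_{t-}\eta_0\eta_1\cdots\eta_y,\qquad \xi^+=X_{t-}(1+a)\eta_1\cdots\eta_y .
\]
From $D^{f_K}=-D(K)$ we get
\[
-\Delta D_{n,t}(K)=E'(\xi^+\wedge K)-E'(\xi^-\wedge K)-aE'\big(\xi^-\ind\{\xi^-\le K\}\big),
\]
which is $O(K\wedge1)$. Since $z(1-z)=|z|^2$,
\[
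\int_0^\infty(x\wedge K)K^{z-2}dK=\frac{x^z}{|z|^2},\qquad
\int_0^\infty x\ind\{x\le K\}K^{z-2}dK=\frac{zx^z}{|z|^2}.
\]
Thus $-\int\Delta D_{n,t}(K)K^{z-2}dK=X_{t-}^z\varphi^y\ell/|z|^2$. Plancherel's theorem in the variable $\log K$ gives
\[
\int_0^\infty\big(\Delta D_{n,t}(K)\big)^2\frac{dK}{K^2}=\frac1{2\pi}\int_{\mathbb R}X_{t-}|\varphi|^{2y}\frac{|\ell|^2}{|z|^4}\,du .
\]
By \eqref{surv} and independence, the expectation of $X_{t-}|\varphi|^{2y}$ given $U_j=t$ is $(1+\vartheta\bar g)\chi^{n-1}$. Consequently
\begin{equation}\label{rho}
n\rho_n=\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R}(1+\vartheta\bar g)\,\frac{n^2|\ell|^2}{|z|^4}\,\chi^{n-1}\,du\,dt .
\end{equation}
Only $\{s>0\}$ contributes, because $\ell=0$ a.e.\ elsewhere.

\emph{Step 2: low frequencies.}
From now on $n$ is large, and constants depend only on $\sup|g|$. For $|x|\le\frac12$ and $k=1,2,3$, the remainder after $k$ terms of
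\[
(1+x)^z=1+zx-\tfrac12|z|^2x^2+\cdots
\]
is at most $C|zx|^k$, uniformly in $u$. The variable $\eta-1$ is centered, is bounded by $C\vartheta$, and has variance $\vartheta^2v/(1+\vartheta\bar g)^2$. For $\vartheta|z|\le1$ this yields
\begin{align*}
1-\varphi&=\tfrac12\vartheta^2|z|^2v\,\big(1+O(\vartheta|z|)\big),\\
1-\chi&=\vartheta^2|z|^2s\,\big(1+O(\vartheta|z|)\big),\\
n\ell/|z|^2&=-\tfrac12(\gamma^2-v)+(\gamma^2+v)\,O(\vartheta|z|).
\end{align*}
Let $I_k=\{u:k\lambda\le\vartheta|u|<(k+1)\lambda\}$, where $\lambda>0$ is fixed so small that $\vartheta|z|\le1$ and $\chi^{n-1}\le e^{-u^2s/4}$ on $I_0$. There the integrand of \eqref{rho} is at most $C(\gamma^2+v)e^{-u^2s/4}$, which is integrable by \eqref{dom}. By dominated convergence the contribution of $I_0$ tends to
\[
\frac1{8\pi}\int_{\{s>0\}}\int_{\mathbb R}(\gamma^2-v)^2e^{-(u^2+1/4)s}\,du\,dt=J .
\]

\emph{Step 3: high frequencies.}
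Writing $\ell=((1+a)^z-1)+(1-\varphi)-za\varphi$, we obtain $|\ell|\le C\vartheta|z|(|\gamma|+\sqrt v)$ for all $u$. Hence $n^2|\ell|^2/|z|^4\le Ck^{-2}(\gamma^2+v)$ on $I_k$ for $k\ge1$.

The function $u\mapsto\chi^{n-1}$ is continuous, non-negative and positive definite. The triangular kernel has a non-negative Fourier transform. By Bochner's theorem, $\int\chi^{n-1}(1-\vartheta|u-u_0|/\lambda)^+du$ is therefore maximal at $u_0=0$. Taking for $u_0$ the midpoints of the two intervals of $I_k$ we get
\[
\int_{I_k}\chi^{n-1}du\le4\int_{I_0}\chi^{n-1}du\le Cs^{-1/2}.
\]
So the inner integral in \eqref{rho} over $I_k$ is at most $Ck^{-2}(\gamma^2+v)s^{-1/2}$. This bound is summable in $k$ and integrable in $t$. Together with Step 2 it proves (a).

For (b) fix $t<1$ and $k\ge1$. At $u=w/\vartheta$ we have $\varphi\to Ee^{iw(g(U)-\bar g(t))}$, locally uniformly in $w$. As $g(U)$ has no atoms, the modulus of the limit is bounded away from one on $k\lambda\le|w|\le(k+1)\lambda$. Thus $\chi^{n-1}$ is exponentially small on $I_k$, a set of length $O(\sqrt n)$. Dominated convergence in $(t,k)$ shows that the total contribution of the $I_k$, $k\ge1$, tends to zero.
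\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
The index $n$ is mostly suppressed. By Lemma \ref{ui}, $E|D_T(K)|=2E\,D_T(K)^-$, and the negative parts are uniformly integrable. Hence for each $K$
\begin{equation}\label{L1}
D_T(K)\to0\text{ in probability}\quad\Longleftrightarrow\quad E|D_T(K)|\to0 .
\end{equation}
In particular (2) implies (1).

\emph{Step 1: estimates valid in all models.}
We use the weak type inequalities of Burkholder (1966), see Bichteler (1981) for continuous time. There is a universal constant $c_0$ such that
\begin{equation}\label{burk}
\lambda Q\big((H\cdot M)^*>\lambda\big)\le c_0E|M_T|,\qquad
\lambda Q\big([M]_T^{1/2}>\lambda\big)\le c_0E|M_T|
\end{equation}
for all martingales $M$ with $M_0=0$, all predictable $|H|\le1$ and all $\lambda>0$. For a semimartingale $Y$ with $Y_0=0$ put
\[
d(Y)=\sup\{E(1\wedge(H\cdot Y)^*):H\text{ predictable},\ |H|\le1\}.
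\]
This functional is subadditive, and $d(H\cdot Y)\le\max(1,\sup|H|)\,d(Y)$. If $d(Y_n)\to0$, then $Y_n^*\to0$ and $[Y_n]_T\to0$ in probability, because $[Y]=Y^2-2Y_-\cdot Y$.

For $b\ge2$ let $\tau_b=T\wedge\inf\{t:X_t<1/b\}$. Optional stopping gives
\begin{equation}\label{low}
Q\big(\inf_tX_t<1/b,\ X_T>b^{-1/2}\big)\le b^{-1/2}.
\end{equation}
There are numbers $\omega_b(\varepsilon)$, independent of the model and tending to zero with $\varepsilon$, such that the stopped processes \eqref{Dxi} satisfy
\begin{equation}\label{cont}
E|\xi|+E|\eta|\le\varepsilon\quad\Longrightarrow\quad d\big(D[\xi,\eta]^{\tau_b}\big)\le\omega_b(\varepsilon).
\end{equation}
Indeed, \eqref{burk} applies directly to $E(\xi|\F_t)-E(\xi|\F_0)$. Outside an event of probability at most $\sqrt\varepsilon$ we have $|E(\eta|\F_t)|\le\sqrt\varepsilon$ for all $t$. There the stopped integral in \eqref{Dxi} agrees with an integral with respect to $X$ whose integrand is bounded by $b\sqrt\varepsilon$, and \eqref{burk} applies again.

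\emph{Step 2: (1) implies (3).}
Consider the events
\[
\Omega_{n,b}=\{1/b\le X_t\le b\text{ for all }t,\ [X]_T\le b^2\}.
\]
On $\Omega_{n,b}$ we have $\tau_b=T$ and $\kappa_T\in\Sp_{b^4}$. By \eqref{low}, \eqref{burk} and Doob's inequality,
\[
Q_n(\Omega_{n,b})\ge Q_n(X_T>b^{-1/2})-b^{-1/2}-(1+2c_0)/b,
\]
and therefore
\begin{equation}\label{good}
\lim_{b\to\infty}\liminf_{n\to\infty}Q_n(\Omega_{n,b})\ge\mu\big((0,\infty)\big)>0 .
\end{equation}

By \eqref{L1} and \eqref{burk}, $d(D(K))\to0$ for the given strikes. Fix $b$ and $0<p<1$. Lemma \ref{approx}(a) and \eqref{cont} yield $d((D^{x^p})^{\tau_b})\to0$. Let $M_t=E(X_T^p|\F_t)$ and $V=M_-^{-1}\cdot D^{x^p}$. The definition of $D^{x^p}$ gives
\[
M=M_0\,\Ex(pN+V).
\]
For $\varepsilon>0$, optional stopping shows that $Q_n(\Omega_{n,b}\cap\{\inf M<\varepsilon\})\le\varepsilon b^p$. Until $M$ falls below $\varepsilon$, the integrand in $V$ is bounded by $1/\varepsilon$. Letting first $n\to\infty$ and then $\varepsilon\to0$, we obtain
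\begin{equation}\label{V}
\ind_{\Omega_{n,b}}\big(|V_T|+[V]_T\big)\to0\quad\text{in probability.}
\end{equation}

Recall that $\log\Ex(Y)=Y-\frac12[Y]^c+\sum\phi(\Delta Y)$ with $\phi(x)=\log(1+x)-x$. If $[V]_T\le(1-p)^2/4$, then $p\Delta N$ and $p\Delta N+\Delta V$ both exceed $-(1+p)/2$. In that range $|\phi'(x)|\le2|x|/(1-p)$. The Kunita-Watanabe and Cauchy-Schwarz inequalities then give
\[
\big|\log\Ex(pN+V)_T-\log\Ex(pN)_T\big|\le|V_T|+c_p\big([N]_T^{1/2}[V]_T^{1/2}+[V]_T\big)
\]
with $c_p$ depending only on $p$. By \eqref{key} the left hand side equals $|\log(M_0\Psi_{\kappa_T}(p))|$. The variables $X_T^p$ are uniformly integrable, so $M_0\to h(p):=\int x^pd\mu>0$.

Enumerate $(0,1)\cap\mathbb Q$ as $p_1,p_2,\dots$ and define
\[
\theta(\kappa')=\sum_k2^{-k}\Big(1\wedge\big|\log\big(h(p_k)\Psi_{\kappa'}(p_k)\big)\big|\Big),\qquad\kappa'\in\Sp .
\]
By Lemma \ref{top}, $\theta$ is continuous and has at most one zero. In view of \eqref{V} we have shown that
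\begin{equation}\label{theta}
\ind_{\Omega_{n,b}}\,\theta(\kappa_T)\to0\quad\text{in probability, for every }b.
\end{equation}
For large $b$, \eqref{good} and \eqref{theta} imply that $\theta$ has infimum zero on the compact set $\Sp_{b^4}$. So $\theta$ has a zero $\kappa$, and $h(p_k)=1/\Psi_\kappa(p_k)$ for all $k$. Letting rational $p$ tend to $0$ and to $1$ we find
\[
\mu\big((0,\infty)\big)=1/\Psi_\kappa(0)=1,\qquad\int x\,d\mu=1/\Psi_\kappa(1)=1 .
\]
This is mutual contiguity, and the limit in \eqref{good} equals one. For every open neighbourhood $O$ of $\kappa$, the function $\theta$ is bounded away from zero on $\Sp_{b^4}\setminus O$. Now \eqref{theta} gives $Q_n(\kappa_T\notin O)\to0$.

\emph{Step 3: (3) implies (2).}
Let $m$ exceed the mass of $\kappa$ and put $A_n=\{[N]_T>m\}$. Then $Q_n(A_n)\to0$, and $Q_{1,n}(A_n)\to0$ by contiguity. Choose $b_n\to\infty$ with $b_nQ_{1,n}(A_n)\to0$ and let
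\[
\tau=\tau_{b_n}\wedge\inf\{t:[N]_t>m\}.
\]
From \eqref{low} and $\mu(\{0\})=0$ we get
\begin{equation}\label{stop}
Q_n(\tau<T)\to0,\qquad\lim_{b\to\infty}\limsup_{n\to\infty}Q_n(\tau_b<T)=0 .
\end{equation}

Fix $u\in\mathbb R$. Put $W=\Ex(iuN)^\tau/\Psi_\kappa(iu)$ and $c=e^{u^2m/2}$. By \eqref{modulus}, $|W_t|\le c$ for $t<\tau$. The same bound holds at $\tau$ outside the event $A_n'=\{[N]_\tau>m\}\subset A_n$. In any case
\[
|W_\tau|\le c\big(1+|u|(1+b_nX_\tau)\big).
\]
Hence $W$ is a martingale. As $A_n'\in\F_\tau$,
\[
E\big(|W_T|\ind_{A_n'}\big)\le c(1+|u|)Q_n(A_n)+c|u|\,b_nQ_{1,n}(A_n)\to0 .
\]
By \eqref{key}, Lemma \ref{top}(b) and \eqref{stop}, the variables $\xi_n=X_T^{iu}-W_T$ tend to zero in probability. The preceding bounds give $E|\xi_n|\to0$. In particular $EX_T^{iu}\to1/\Psi_\kappa(iu)$, so $\mu$ is the law of $e^{Y_\kappa}$.

Up to time $\tau$ we have $W=W_0+iuW_-\cdot N$, and therefore $D^{x^{iu}}=D[\xi_n,iu\xi_n]$ on $[0,\tau]$. By \eqref{cont} and \eqref{stop}, $D_T^{x^{iu}}\to0$ in probability.

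Suppose that $\kappa\ne0$. Then $\mu$ has no atoms by \eqref{Y}. Given $K$ and $\varepsilon$, take $h$ from Lemma \ref{approx}(b). Then $D_T^h\to0$ in probability, and $\|f_K-h\|\le2\varepsilon$ in the $n$-th model for large $n$. By \eqref{cont},
\[
\limsup_{n\to\infty}E\big(1\wedge|D_T(K)|\big)\le\omega_b(2\varepsilon)+\limsup_{n\to\infty}Q_n(\tau_b<T).
\]
Letting $\varepsilon\to0$ and then $b\to\infty$ shows that $D_T(K)\to0$ in probability.

If $\kappa=0$, then $\mu=\delta_1$ and $E|X_T-1|=2E(1-X_T)^+\to0$. Thus $C_T(K)-C_0(K)\to0$ in $L_1$, and the integral in \eqref{error} tends to zero in probability by \eqref{burk}. In both cases (2) follows from \eqref{L1}.
\end{proof}

\end{document}
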